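# Limits of Reformulation for Block Structured Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutecký, Levin and Onn proved that integer linear programming is strongly fixed-parameter tractable in the largest coefficient together with the primal or dual treedepth. Their proof embeds such programs into multi-stage stochastic and tree-fold programs. We study how much depth a better embedding could save when the set to be described lies in $\{0,1\}^n$. Our lower bounds are unconditional. They allow auxiliary integer variables of unbounded range and arbitrary right-hand sides.

- For every fixed $\tau$, some set with a small tree-fold description on $\tau+1$ levels is an affine image of a $\tau$-level program, with boundedly many rows per block, only if that program has $2^{n^{\Omega(1)}}$ variables or a coefficient of that magnitude. In this sense $n$-fold programs cannot simulate tree-fold programs. For multi-stage programs with bounded blocks, saving one stage can force coefficients $n^{\Omega(1)}$ and Graver elements of norm $2^{n^{\Omega(1)}}$.
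- For coefficients of absolute value at most 2 and unrestricted size, we determine, up to a constant factor, the least primal treedepth of a program that maps affinely onto any given 0/1 set. Its maximum over all sets is $\log\log n\pm O(1)$, attained by a single parity equation.
- For the same coefficients, we determine up to constant factors the least primal and dual treedepth of an extended formulation of the cuts of any graph. For a path they are $\Theta(\log\log n)$ and $\Theta(\sqrt{\log n})$.

## 1 Introduction

We study the feasible sets of integer linear programs (ILPs) in standard form,
$$X=\{x\in\mathbb Z^N \mid Ax=b,\ l\le x\le u\},\tag{ILP}$$
where $A$ and $b$ are integral and the bounds may be infinite. The *primal graph* $G_P(A)$ joins two columns that are both non-zero in some row. The *dual graph* is $G_D(A)=G_P(A^\intercal)$. Their treedepths are denoted $\mathrm{td}_P(A)$ and $\mathrm{td}_D(A)$.

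Koutecký, Levin and Onn [20] showed that linear optimization over $X$ is strongly fixed-parameter tractable in $\|A\|_\infty$ and either treedepth. They rewrite a program of small primal treedepth as a multi-stage stochastic ILP, and a program of small dual treedepth as a tree-fold ILP [7]. Each unit of treedepth costs about one level of blocks. The cost of their algorithm is then governed by the norms of the Graver basis, and the bounds on these norms deteriorate rapidly with the number of levels.

Treedepth is a property of a description, and one set has many descriptions. This suggests two ways to strengthen the results of [20]. The embeddings might be made to use fewer levels, ideally two, so that 2-stage stochastic and $n$-fold ILP would be universal. Also, sets whose natural descriptions are deep might have shallow descriptions in more variables. We rule out the first improvement and measure the extent of the second.

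### 1.1 Our Contributions

Let $S\subseteq\{0,1\}^n$ be non-empty. An *affine formulation* of $S$ is a program (ILP) together with an affine map $\pi$ such that $\pi(X)=S$. If $\pi$ is a coordinate projection, this is an *extended formulation*, the notion used in [20]. Affine formulations also allow the changes of variables used in configuration ILPs. For integral $\pi$, the condition $\pi(X)=S$ says exactly that every linear objective has the same optimum over $\pi(X)$ as over $S$.

A *$(\tau,k)$-decomposition* of a graph $G$ partitions its vertices into possibly empty bags of size at most $k$. The bags are the nodes of a rooted forest with at most $\tau$ nodes on each root-leaf path, and the ends of every edge must lie on a common root-leaf path. Let $\mathrm{td}_k(G)$ be the least possible $\tau$. Thus $\mathrm{td}_1$ is treedepth.

We say that $A$ has *$\tau$ primal (dual) levels of width $k$* if its primal (dual) graph has a $(\tau,k)$-decomposition whose forest is a tree. A multi-stage stochastic matrix with $\tau$ stages and at most $k$ columns per block has $\tau$ primal levels of width $k$. Tree-fold matrices with at most $k$ rows per block are the dual counterpart. The case $\tau=2$ covers 2-stage stochastic and $n$-fold matrices. We do not require blocks to repeat.

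Throughout, $a=\max\{2,\|A\|_\infty\}$, logarithms are binary, and $g_1,g_\infty$ are the largest $\ell_1$- and $\ell_\infty$-norms in the Graver basis of $A$.

Our first two theorems show that every level matters, even if only a small fraction of the set has to be described.

**Theorem 1.** *Let $\tau\ge1$ and $m\ge2$. There is a set $S\subseteq\{0,1\}^n$, $n\le4m^\tau$, with the following properties. It has an extended formulation with at most $2n$ variables, $\|A\|_\infty=2$, and $\tau+1$ primal levels of width 3. If $Y\subseteq S$ and $|Y|\ge|S|/Q$, then every affine formulation of $Y$ with $\tau$ primal levels of width $k$ satisfies*
$$\log Q+\min\Big\{\big\lceil k\log(2ng_\infty+1)\big\rceil,\ k(2a)^{2^{\tau k}}\Big\}\ \ge\ m.$$

For fixed $\tau,k$ and $Y=S$, this gives $a\ge m^{\Omega(1)}$ and $g_\infty\ge2^{\Omega(m)}$, however many variables are used.

**Theorem 2.** *Let $\tau\ge1$ and $m\ge2$. There is a set $S\subseteq\{0,1\}^n$, $n\le2m^{\tau+1}$, with the following properties. It has an extended formulation with at most $2n$ variables, $\|A\|_\infty=2$, and $\tau+1$ dual levels of width 1. If $Y\subseteq S$ and $|Y|\ge|S|/Q$, then every affine formulation of $Y$ with $\tau$ dual levels of width $k$, in which $\pi$ depends on at most $\nu$ variables ($\nu\geq 1$), satisfies*
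$$s\log Q+2\tau^2s^2k\log(2nag_1+1)\ \ge\ m-1,\qquad s=\lceil\log(\nu+1)\rceil .$$
*In particular, for fixed $\tau$ and $k$ we have $\max\{\nu,a,Q\}\ge2^{\Omega(m^{1/3})}$.*

We then ask for the best treedepth achievable for a given set. In the primal case the answer is combinatorial. Let $w\ge1$ be an integer. A single point has *$w$-depth* 0. A set has $w$-depth at most $\tau$ if, for some partition of the coordinates, it is a Cartesian product of sets each of which is a union of at most $2^w$ sets of $w$-depth at most $\tau-1$. We write $\mathrm{depth}_w(S)$ for the least such $\tau$.

**Theorem 3.** *For every $S\subseteq\{0,1\}^n$ with $|S|\ge2$, the least primal treedepth of an affine formulation of $S$ with $\|A\|_\infty\le2$ is*
$$\Theta\Big(\min_{w\ge2}\,\big(\mathrm{depth}_w(S)+\log\log w\big)\Big).$$

Let $\mathrm{xtd}_P(S)$ and $\mathrm{xtd}_D(S)$ be the least primal and dual treedepth of an *extended* formulation of $S$ with $\|A\|_\infty\le2$. For a graph $G=(V,E)$ put
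$$\mathrm{Cut}(G)=\{(z,x)\in\{0,1\}^V\times\{0,1\}^E\mid x_{uv}=z_u\oplus z_v\text{ for all }uv\in E\}.$$
Linear optimization over this set is quadratic 0/1 optimization on $G$.

**Theorem 4.** *Let $G$ have at least one edge, and let $\Delta$ be the larger of 2 and its maximum degree. Then*

*(a) $\mathrm{xtd}_P(\mathrm{Cut}(G))=\Theta\big(\min_{w\ge2}(\mathrm{td}_w(G)+\log\log w)\big)$,*

*(b) $\mathrm{xtd}_D(\mathrm{Cut}(G))=\Theta\big(\min_{w\ge2}(\mathrm{td}_w(G)+\log w)+\log\log\Delta\big)$.*

The worst case can be located more precisely.

**Theorem 5.** *Let $n\ge2$.*

*(a) For every integer $a\ge2$, every non-empty $S\subseteq\{0,1\}^n$ has an extended formulation with $\|A\|_\infty\le a$ and $\mathrm{td}_P(A)\le\log(1+\log_an)+O(1)$. Every affine formulation of the even-weight vectors with $\|A\|_\infty\le a$ and $\mathrm{td}_P(A)=d$ satisfies $(2a)^{2^d}>n$.*

*(b) Every non-empty $S\subseteq\{0,1\}^n$ has $\mathrm{xtd}_D(S)\le\lceil\log n\rceil+2$. For infinitely many $n$, some set has $\mathrm{xtd}_D(S)\ge\log n-2\log\log n-O(1)$.*

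The hidden constants in Theorems 3–5 are absolute. These theorems do not restrict size, and the formulations built for Theorems 3 and 5 need not have polynomial size.

| Subset of $\{0,1\}^n$ | $\mathrm{xtd}_P$ | $\mathrm{xtd}_D$ |
|---|---|---|
| Even-weight vectors | $\log\log n\pm O(1)$ | $1$ |
| Cuts of a star | $O(1)$ | $\Theta(\log\log n)$ |
| Cuts of a path | $\Theta(\log\log n)$ | $\Theta(\sqrt{\log n})$ |
| Cuts of a cubic expander | $\Theta(\log\log n)$ | $(1\pm o(1))\log n$ |
| Maximum over all sets | $\log\log n\pm O(1)$ | $(1\pm o(1))\log n$ |

*Table 1. Values obtained in Section 4.*

### 1.2 Interpretation of Results

First, the number of levels in the embeddings of [20] cannot be bounded independently of the treedepth. Neither of the two target classes can replace the other, by the first two rows of Table 1.

Second, Theorems 1 and 2 bound the quantities that enter the running time. The bounds for the oracles in [20] contain powers of $(g_\infty+1)^k$ and of $(ag_1)^k$, respectively. For fixed $\tau$ and *arbitrary* $k$, our theorems give
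$$Q\,(g_\infty+1)^k\ge2^{n^{\Omega(1)}}\qquad\text{and}\qquad Q\,\nu\,(ag_1)^k\ge2^{n^{\Omega(1)}},$$
respectively. The factor $Q$ accounts for algorithms that first guess one of $Q$ cases and then solve an ILP for each.

Third, reformulation does help. The natural description of the cuts of a path has treedepth $\Theta(\log n)$, well above both entries in Table 1. The saving comes from packing many bits into one variable, or many equations into one row. By Theorems 3 and 4, packing is optimal up to a constant factor for the sets they cover.

### 1.3 Related Work

The closest lower bounds concern running time. Under the Exponential Time Hypothesis, such bounds were proved for dual treedepth by Knop, Pilipczuk and Wrochna [19], for two stages by Jansen, Klein and Lassota [15], and for multi-stage and tree-fold programs by Hunkenschröder et al. [14]. The last paper and Klein [17] also exhibit particular matrices with large Graver elements. Briański et al. [3] prove NP-hardness for bounded coefficients when the dual graph is a path. Our bounds instead concern all descriptions of one explicit set, and they apply to sets over which optimization is easy.

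Chan et al. [5] and Briański et al. [2] minimize treedepth under row operations, which keep the variables fixed. Chen et al. [6] show that auxiliary variables can simplify a block structure, by embedding 4-block into 3-block programs. Decompositions with several vertices per level are used in [9]. To our knowledge, neither the strictness of the two hierarchies nor the optimal treedepth under auxiliary integer variables was known.

Lower bounds on linear extension complexity, as in [1, 10], limit the treewidth of descriptions in 0/1 variables. The number of integer variables in small mixed-integer formulations is bounded from below in [4, 13, 22]. Our formulations may have any number of unbounded integer variables.

We borrow several ideas. Decomposing a set into unions and products is standard for monotone and multilinear circuits [16, 21], where depth hierarchies are known [21]. Lemma 17 is a fooling set argument from communication complexity. Chinese remaindering and digit-by-digit multiplication appear in [11, 15, 17], doubling chains of small treedepth appear in [19], and aggregation of equations is classical. Lemma 8 is a relative of the triple-exponential Graver bound of Klein and Reuter [18]. We need a different form of it, which we prove in the manner of quantifier elimination for Presburger arithmetic [8].

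**Organization.** Section 2 shows that the points of a 0/1 set have preimages close to one another. Section 3 proves Theorems 1 and 2. Section 4 proves Theorems 3–5.

## 2 Short Lifts

### 2.1 Preliminaries

Write $y\sqsubseteq h$ if $y_ih_i\ge0$ and $|y_i|\le|h_i|$ for all $i$. The *Graver basis* $\mathcal G(A)$ consists of the $\sqsubseteq$-minimal non-zero integer vectors in $\ker A$. If it is empty we set $g_1=g_\infty=1$. We use three standard consequences of the definitions.

- Every integer $h\in\ker A$ is a sum of elements $g\sqsubseteq h$ of $\mathcal G(A)$, possibly repeated.
- If $x,x+h\in X$ and $y\sqsubseteq h$ is an integer kernel vector, then $x+y\in X$.
- Deleting columns does not increase $g_1$ or $g_\infty$.

We also use the bound of Knop, Pilipczuk and Wrochna [19],
$$g_1\le(2a+1)^{2^{\mathrm{td}_D(A)}-1}.\tag{1}$$

An *elimination forest* of depth $d$ is a $(d,1)$-decomposition without empty bags. Replacing bags by paths gives $\mathrm{td}_1\le k\cdot\mathrm{td}_k$. A path on $p$ vertices has a $(\tau,k)$-decomposition exactly when $p<(k+1)^\tau$. In any decomposition, a clique lies on one root-leaf path.

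A coordinate *varies* on a set if it is not constant there. A *lift* of $y\in\pi(X)$ is a point $x\in X$ with $\pi(x)=y$.

**Lemma 6 (Sums are products).** *A line contains at most two points of $\{0,1\}^n$. If non-empty sets $Y_1,\dots,Y_p\subseteq\mathbb R^n$ satisfy $Y_1+\dots+Y_p\subseteq\{0,1\}^n$, then each coordinate varies on at most one $Y_i$. Hence, if $X=X_1\times\dots\times X_p$ and $\emptyset\ne\pi(X)\subseteq\{0,1\}^n$, then $\pi(X)$ is a Cartesian product of affine images of the $X_i$.*

*Proof.* A violation of either of the first two claims makes some coordinate take three values. For the last claim, write $\pi(X)$ as a sum of affine images of the $X_i$. Assign each coordinate to the summand on which it varies, or arbitrarily if there is none. ∎

### 2.2 Two Bounds on Lifts

The next lemma is a counterpart, for one fixed right-hand side, of the transfer of Graver bases along extended formulations in [20].

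**Lemma 7 (Short lifts).** *Let $\pi(X)\subseteq\{0,1\}^n$ and $x^0\in X$. A point of $\pi(X)$ at Hamming distance $\delta$ from $\pi(x^0)$ has a lift that is $x^0$ plus a sum of at most $\delta$ elements of $\mathcal G(A)$.*

*Proof.* Take any lift $x$ and write $x-x^0=\sum_jg^j$ with Graver elements $g^j\sqsubseteq x-x^0$. Adding any subsum to $x^0$ gives a point of $X$. Let $\Pi$ be the linear part of $\pi$. By Lemma 6, the vectors $\Pi g^j$ have disjoint supports, so at most $\delta$ of them are non-zero. Discard all $g^j$ with $\Pi g^j=0$. ∎

For the root of a primal elimination tree we can remove the dependence on $n$.

**Lemma 8 (Rounding).** *Let $G_P(A)$ have an elimination tree of depth at most $d$ with root $r$. Put $a_d=a$ and $M_d=1$, and for $j<d$ put*
$$a_j=2a_{j+1}^2,\qquad M_j=M_{j+1}\cdot a_{j+1}!\,.$$
*If an integer vector $h\in\ker A$ has $|h_r|\ge2^dM_1$, then there is an integer vector $y\in\ker A$ with $2y\sqsubseteq h$ and $y_r\ne0$.*

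*Proof.* The root has depth 1. For a variable $v$ of depth $j$, a *$v$-form* is a linear form in the variables on the path from $r$ to $v$, with integer coefficients of absolute value at most $a_j$. Let $\varepsilon_j=2^{j-d-1}$. We define $y$ from the root downwards so that, for each $v$ of depth $j$:

1. the entries of $y$ on the path from $r$ to $v$ are multiples of $M_j$;
2. for each $v$-form $\varphi$, the number $\varphi(y)$ lies between $0$ and $\varepsilon_j\varphi(h)$, inclusive.

At the root, $y_r=\mathrm{sign}(h_r)M_1$ works. Now let $v$ be a child of a variable $v'$ of depth $j$. The $v$-forms not involving $v$ are $v'$-forms, so they already satisfy condition 2. Up to sign, each remaining form is $\varphi=\alpha x_v+\psi$, where $1\le\alpha\le a_{j+1}$ and $\psi$ involves only proper ancestors of $v$.

**Step 1: A real value.** Let $I_\varphi$ be the closed interval of reals $t$ for which $\alpha t+\psi(y)$ lies between $0$ and $\varepsilon_j\varphi(h)$. Consider a second form $\varphi'=\alpha'x_v+\psi'$. Then $\chi=\alpha'\varphi-\alpha\varphi'$ does not involve $v$ and has coefficients of absolute value at most $2a_{j+1}^2=a_j$. So $\chi(y)=\theta\chi(h)$ for some $\theta\in[0,\varepsilon_j]$. Choose $t$ with $\alpha t+\psi(y)=\theta\varphi(h)$. Then
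$$\alpha\big(\alpha't+\psi'(y)\big)=\alpha'\theta\varphi(h)-\theta\chi(h)=\alpha\theta\varphi'(h),$$
so $t\in I_\varphi\cap I_{\varphi'}$. Finitely many pairwise intersecting intervals have a common point $t^*$.

**Step 2: Rounding it.** Let $y_v$ be a multiple of $M_{j+1}$ nearest to $t^*$. This gives condition 1. For each $\varphi$ as above, its zero $\rho=-\psi(y)/\alpha$ is also a multiple of $M_{j+1}$, because $M_j$ divides $\psi(y)$. Hence $|y_v-t^*|\le|\rho-t^*|$, that is, $y_v-\rho=\eta(t^*-\rho)$ for some $\eta\in[0,2]$. So $\varphi(y)=\eta(\alpha t^*+\psi(y))$, which gives condition 2 with $\varepsilon_{j+1}=2\varepsilon_j$.

Finally, every non-zero row of $A$ is a $v$-form for its deepest variable $v$. It vanishes at $h$, and therefore at $y$. Condition 2 for the forms $x_v$ gives $2y\sqsubseteq h$. ∎

**Corollary 9 (Few root values).** *In the setting of Lemma 8, let $\pi(X)\subseteq\{0,1\}^n$ and $w_d=(2a)^{2^{d-1}}$. There is a set of at most $2^{w_d}$ integers such that every point of $\pi(X)$ has a lift with $x_r$ in this set.*

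*Proof.* Fix $x^0\in X$. For a point of $\pi(X)$, choose a lift $x$ minimizing $|x_r-x^0_r|$. Suppose this distance is at least $2^dM_1$, and apply Lemma 8 to $h=x-x^0$. The points $x,x-y,x-2y$ lie in $X$. Their images form an arithmetic progression in $\{0,1\}^n$, so they coincide. Then $x-y$ contradicts the choice of $x$.

Thus $2^{d+1}M_1$ values suffice. We have $\log M_1\le\sum_{j=2}^da_j^2=\frac12\sum_{j=1}^{d-1}a_j\le a_1$. Moreover $d+1\le a_1$ and $2a_1=w_d$. ∎

## 3 Multi-stage Stochastic and Tree-fold ILP

Both lower bounds have the same outline. Short lifts limit the information that passes through the top level. Fixing this information leaves a large subset with a product structure. A large product must leave some subtree of the hard instance intact, and that subtree then has too few levels available.

### 3.1 Multi-stage Stochastic ILP Needs Every Stage

**Lemma 10 (Few primal levels ⇒ small depth).** *Let $Y\subseteq\{0,1\}^n$ have an affine formulation whose primal graph has a $(\tau,k)$-decomposition, $\tau\ge1$. Let $w$ be an integer with*
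$$w\ge k\log(2ng_\infty+1)\qquad\text{or}\qquad w\ge k(2a)^{2^{\tau k-1}}.$$
*Then $\mathrm{depth}_w(Y)\le\tau$. If the decomposition is a tree, then $Y$ is a union of at most $2^w$ sets of $w$-depth at most $\tau-1$.*

*Proof.* We use induction on $\tau$. The program is the product of the programs on the trees of the forest, so by Lemma 6 it suffices to treat a tree.

We claim that $2^w$ assignments to the root bag suffice to lift all of $Y$. Under the first assumption on $w$, this follows from Lemma 7. Under the second, replace bags by paths to get an elimination tree of depth at most $\tau k$ that starts with the root bag. Then fix the variables of that bag one at a time by Corollary 9. If the root bag is empty, the claim is trivial.

Each assignment leaves a program whose primal graph has a $(\tau-1,k)$-decomposition, and $a$ and $g_\infty$ have not increased. If this program is feasible, its image has $w$-depth at most $\tau-1$. For $\tau>1$ this is the induction hypothesis. For $\tau=1$ no variables remain and the image is a point. ∎

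For a non-empty $Y\subseteq\mathrm{Cut}(G)$, let $V(Y)$ be the set of vertices $v$ such that $z_v$ varies on $Y$. Put $\mathrm{def}(Y)=|V(Y)|-\log|Y|$. This is non-negative because $z$ determines $x$.

**Lemma 11 (Small depth ⇒ shallow graph).** *If $Y\subseteq\mathrm{Cut}(G)$ has $w$-depth at most $\tau$, then deleting at most $\mathrm{def}(Y)$ vertices from $G[V(Y)]$ leaves a graph with $\mathrm{td}_w\le\tau$. In particular, $\mathrm{td}_w(G)\le\mathrm{depth}_w(\mathrm{Cut}(G))$.*

*Proof.* For $\tau=0$ the set $V(Y)$ is empty. For $\tau\ge1$, write $Y$ as a product as in the definition of depth and fix a point of $Y$. Let $Y_i$ consist of the points of $Y$ that agree with it outside the coordinates of the $i$-th factor. The sets $V(Y_i)$ partition $V(Y)$, and $\mathrm{def}(Y)=\sum_i\mathrm{def}(Y_i)$.

No edge $uv$ joins $V(Y_i)$ to $V(Y_j)$ for $i\ne j$. Otherwise $x_{uv}=z_u\oplus z_v$ would vary on both $Y_i$ and $Y_j$, although it belongs to only one factor. So it suffices to treat each $Y_i$ separately.

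Constant coordinates do not increase depth, so $Y_i$ is a union of at most $2^w$ sets of $w$-depth at most $\tau-1$. Let $Y'$ be a largest one. Delete $V(Y_i)\setminus V(Y')$, together with the vertices that induction provides for $Y'$. What remains has $\mathrm{td}_w\le\tau-1$. The number of deleted vertices is at most
$$|V(Y_i)|-\log|Y'|\le\mathrm{def}(Y_i)+w.$$
Put $w$ of them, or all of them if there are fewer, back as a new root bag.

The last claim holds because $\mathrm{def}(\mathrm{Cut}(G))=0$. ∎

*Proof of Theorem 1.* Let $T_j$ be the complete $m$-ary tree with $j$ levels. If $w<m$, then $\mathrm{td}_w(T_j)\ge j$. Indeed, $T_j$ is connected, so it lies in a single tree of any decomposition. For $j\geq2$, the root bag of that tree misses one of the $m$ copies of $T_{j-1}$, and induction applies.

Take $S=\mathrm{Cut}(T_{\tau+1})$. It is described in 0/1 variables by
$$z_u+z_v-x_{uv}-2y_{uv}=0\qquad(uv\in E).$$
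Let the bag of a vertex $v$ contain $z_v$ and the two variables of the edge to its parent. This gives $\tau+1$ primal levels of width 3.

Now consider a formulation of $Y$ as in the theorem, and let $w$ be the minimum in its statement. By Lemma 10, some $Y'\subseteq Y$ with $|Y'|\ge2^{-w}|S|/Q$ has $w$-depth at most $\tau-1$. Delete the vertices outside $V(Y')$ and those given by Lemma 11. These number at most $\log|S|-\log|Y'|\le\log Q+w$, and the remaining graph has $\mathrm{td}_w\le\tau-1$. If $\log Q+w<m$, then $w<m$ and the remaining graph contains a copy of $T_\tau$, a contradiction. ∎

### 3.2 Tree-fold ILP Needs Every Level

Linking rows cannot be removed by fixing a few values, as linking variables can. They separate only a few groups of blocks at a time. Moreover, under an affine map each coordinate may depend on all blocks. We overcome both difficulties by isolating one block with logarithmically many bipartitions.

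**Column trees.** Take a decomposition of $G_D(A)$ that is a tree, and call its nodes *inner*. Attach each column as a new leaf to the deepest node containing a row of its support, and attach zero columns to the root. This is the *column tree*. Let $C(t)$ be the set of columns in the subtree of $t$. A *side at $t$* is a union of sets $C(t')$ over some children $t'$ of $t$. The *flow* of $x$ on a set $J$ of columns is $A_Jx_J$.

**Lemma 12 (Splicing).** *Let $J$ be a side at $t$. Every row with non-zero entries both inside and outside $J$ lies in a bag on the path from the root to $t$. The other entries of the flow on $J$ are constant on $X$. If $x,x'\in X$ have equal flows on $J$, then the vector equal to $x$ on $J$ and to $x'$ elsewhere lies in $X$.*

*Proof.* A row in the bag of $t''$ is supported in $C(t'')$. If $t''$ is not on the path, then $C(t'')$ is contained in $J$ or disjoint from it. The corresponding entry of the flow is then the right-hand side or zero. The last claim is immediate. ∎

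The lemma also applies to any program on the columns $C(t)$ with matrix $A_{C(t)}$.

**The hard sets.** Consider the complete $m$-ary tree with $m^j$ leaves. Let $H_j$ be the set of 0/1 labellings of its vertices in which each non-leaf label is the sum modulo 2 of the labels of its children. This is a binary linear code with $2^{m^j}$ words. A word is determined by its restrictions to the $m$ subtrees below the root, which we call the *copies*. These restrictions are arbitrary words of $H_{j-1}$.

**Lemma 13 (Each split costs a bit).** *Let $j\ge2$ and $Y^0+Y^1\subseteq H_j$. Call a copy* split *if both $Y^0$ and $Y^1$ are non-constant on its coordinates. If $c$ copies are split, then $|Y^0+Y^1|\le2^{-c}|H_j|$.*

*Proof.* It suffices to show that the projection $U$ of $Y^0+Y^1$ to a split copy has at most $|H_{j-1}|/2$ points. By Lemma 6, $U$ is a product with respect to a partition of the coordinates into non-empty sets $E^0,E^1$. So $U$ lies in a coset of $W^0\oplus W^1$, where $W^\beta$ consists of the words of $H_{j-1}$ supported in $E^\beta$.

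Suppose $W^0\oplus W^1=H_{j-1}$. The indicator of a root-leaf path is a word, so its restrictions to $E^0$ and $E^1$ are words. One of them vanishes on all leaves and hence is zero. Thus every such path lies within $E^0$ or within $E^1$. All these paths contain the root, so one of the two sets is empty, a contradiction. Hence $W^0\oplus W^1$ is a proper subspace. ∎

Now fix a formulation as in Theorem 2, with $S=H_{\tau+1}$, and fix its column tree. Call a column *visible* if $\pi$ depends on it, and put
$$\kappa=\tau k\log(2nag_1+1).$$
A node $t$ *realizes $(j,D)$* if there are a vector $f$ and an affine map $\pi'$, depending only on visible columns, such that the program
$$X'=\{x\in\mathbb Z^{C(t)}\mid A_{C(t)}x=f,\ l_{C(t)}\le x\le u_{C(t)}\}$$
satisfies $\pi'(X')\subseteq H_j$ and $|\pi'(X')|\ge2^{-D}|H_j|$.

**Lemma 14 (Descent).** *Suppose an inner node $t$ realizes $(j,D)$, where $2\le j\le\tau+1$ and $s(D+2s\kappa)<m$. Then a child of $t$ realizes $(j-1,D+2s\kappa)$.*

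*Proof.* Let $\Pi$ be the linear part of $\pi'$. Using Lemma 7, choose one lift for each point of $\pi'(X')$, all within $\ell_1$-distance $ng_1$ of a fixed solution. Call this set of lifts $Z_0$. By Lemma 12, the flow on any side at $t$ takes at most $2^\kappa$ values on $Z_0$.

**Step 1: Bipartitions.** Give distinct non-zero labels from $\{0,1\}^s$ to the children of $t$ whose subtrees contain a visible column. Give the zero label to all other children. For $\sigma=1,\dots,s$, the $\sigma$-th bit partitions $C(t)$ into two sides $J_\sigma^0,J_\sigma^1$.

By pigeonhole, there is $Z_1\subseteq Z_0$ with $|Z_1|\ge2^{-D-s\kappa}|H_j|$ on which the flow on each $J^0_\sigma$ is constant. The flows on $J^0_\sigma$ and $J^1_\sigma$ add up to $f$, so the latter is constant too. Let $R^\beta_\sigma$ be the set of all integer vectors on $J_\sigma^\beta$ that obey the bounds and have this constant flow. Then
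$$Z_1\subseteq R_\sigma^0\times R_\sigma^1\subseteq X'.$$

**Step 2: A copy that is never split.** The set $\pi'(R_\sigma^0\times R_\sigma^1)$ is a sum of affine images of $R^0_\sigma$ and $R^1_\sigma$, and it has at least $|Z_1|$ points. By Lemma 13, it splits at most $D+s\kappa$ copies. Since $s(D+s\kappa)<m$, some copy $K$ is split for no $\sigma$.

So for every $\sigma$ we can choose a side $L_\sigma\in\{J_\sigma^0,J_\sigma^1\}$, with corresponding set $R_\sigma$, such that $\Pi_{L_\sigma}y$ has the same restriction to $K$ for all $y\in R_\sigma$. Define the sides
$$P_\sigma=L_\sigma\setminus(L_1\cup\dots\cup L_{\sigma-1}),\qquad C'=C(t)\setminus(L_1\cup\dots\cup L_s).$$
They partition $C(t)$, and $C'$ is formed by the children carrying one particular label.

**Step 3: Only $C'$ affects the copy.** By pigeonhole again, there is $Z_2\subseteq Z_1$ with $|Z_2|\ge2^{-D-2s\kappa}|H_j|$ on which the flow on every $P_\sigma$ is constant. Then the flow on $C'$ is constant as well. Fix $x^*\in Z_2$.

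For $x\in Z_2$, consider the vector equal to $x$ on $P_\sigma$ and to $x^*$ on $L_\sigma\setminus P_\sigma$. It obeys the bounds and has the same flow as $x^*_{L_\sigma}$, so it lies in $R_\sigma$. Therefore $\Pi_{P_\sigma}(x-x^*)_{P_\sigma}$ vanishes on $K$ for every $\sigma$.

Let $X''$ be the program on $C'$ with right-hand side $A_{C'}x^*_{C'}$. For $y\in X''$, extend $y$ by $x^*$ to a point of $X'$, apply $\pi'$, and restrict to $K$. This defines an affine map $\pi''$ with $\pi''(X'')\subseteq H_{j-1}$. By the previous paragraph, $\pi''(X'')$ contains the projection of $\pi'(Z_2)$ to $K$. All fibres of the projection $H_j\to H_{j-1}$ have the same size, so
$$|\pi''(X'')|\ge2^{-D-2s\kappa}|H_{j-1}|>1.$$
In particular $C'$ contains a visible column. Its label is therefore non-zero, and $C'=C(t')$ for a single child $t'$. ∎

*Proof of Theorem 2.* The set $S=H_{\tau+1}$ is described by one equation
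$$\sum_{c\text{ child of }v}x_c-x_v-2q_v=0$$
for each non-leaf vertex $v$, with $x$ binary and $0\le q_v\le\lfloor m/2\rfloor$. The dual graph is a tree with $\tau+1$ levels.

Suppose a formulation of $Y$ violates the claimed inequality, that is, $s(\log Q+2\tau s\kappa)<m-1$. The root of its column tree realizes $(\tau+1,\log Q)$. Every root-leaf path has at most $\tau$ inner nodes. So at most $\tau$ applications of Lemma 14 lead to a single column realizing some $(j,D)$ with $j\ge1$ and $D<m-1$. Its image lies on a line and has at least $2^{m-D}>2$ points. This contradicts Lemma 6.

For fixed $\tau$ and $k$, the bound (1) gives $\kappa=O(\log m+\log a)$. With $L=\log\max\{\nu,a,Q\}$, the inequality becomes $L^2(L+\log m)=\Omega(m)$. Hence $L=\Omega(m^{1/3})$. ∎

**Remark.** For extended formulations of $S$ we have $\nu=n$. For fixed $\tau$ and $k$, the theorem then gives $\log a=\Omega(m/\log^2m)$, regardless of size. This is nearly tight. Adding up the $m+1$ rows of the top two levels with weights $1,m+2,(m+2)^2,\dots$ gives an equivalent program with $\tau$ levels and $\log a=O(m\log m)$.

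The first arXiv version of [20] states its dual embedding with $\mathrm{td}_D(A)-1$ levels, while the tree in its proof has $\mathrm{td}_D(A)$ levels. By Theorem 2, the latter count cannot be lowered.

## 4 Primal and Dual Treedepth

### 4.1 Primal Treedepth

The *constraint graph* of a system of Boolean constraints joins two variables that occur in a common constraint.

**Lemma 15 (Packing variables).** *Consider a satisfiable system of arbitrary Boolean constraints whose constraint graph has a $(\tau,w)$-decomposition. For every integer $a\ge2$, its solution set has an extended formulation with $\|A\|_\infty\le a$ and*
$$\mathrm{td}_P(A)\le\tau+\log\big(1+\log_a(\tau w)\big)+O(1).$$

*Proof.* Let $p_0,\dots,p_{\tau w}$ be the first $\tau w+1$ primes. They can be written in base $a$ with $L=O(1+\log_a(\tau w))$ digits.

**Step 1: Reading a bit.** Let $Z$ be an integer variable and $\beta$ a 0/1 variable. Let $p$ be one of the primes, with digits $d_1,\dots,d_L$, most significant first. Introduce fresh free variables $q,r_1,\dots,r_L$ and the equations
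$$r_1=d_1q,\qquad r_i=ar_{i-1}+d_iq\quad(2\le i\le L),\qquad Z=r_L+\beta .$$
They are solvable exactly when $Z\equiv\beta\pmod p$. We say that $\beta$ *reads $Z$ at $p$*. After deleting $Z$, $\beta$ and $q$, the primal graph of this gadget is a path. So it can be placed below any path of an elimination forest that contains $Z$ and $\beta$, adding $1+\lceil\log(L+1)\rceil$ to the depth.

**Step 2: Bags.** Replace each node $t$ of the decomposition by a free variable $Z_t$. The $i$-th Boolean variable of its bag becomes a child of $Z_t$ and reads $Z_t$ at $p_i$. By the Chinese remainder theorem, every assignment of the bag is possible.

**Step 3: Constraints.** Write each constraint as a conjunction of clauses. A clause has $c\le\tau w$ literals, whose variables lie in bags on a path from a root to some node $t$. Add a free variable $U$ as a child of $Z_t$.

For each $i=1,\dots,c$, attach to $U$ a separate path of four variables: binary $\alpha_i,\alpha_i',\beta_i$ and a slack variable. Let $\alpha_i$ read $U$ at $p_{i-1}$, and let $\alpha'_i$ read $U$ at $p_i$. Let $\beta_i$ read the variable of the $i$-th literal from the appropriate $Z_{t'}$. Use the slack to impose
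$$\alpha_i'\le\alpha_i+\beta_i\qquad\text{or}\qquad\alpha_i'\le\alpha_i+1-\beta_i,$$
according to whether the literal is positive or negative. Fix $\alpha_1=0$ and $\alpha'_c=1$ by bounds.

The reads force $\alpha'_i=\alpha_{i+1}$. So if the gadget is solvable, some literal is true. Conversely, if a literal is true, let the sequence switch from 0 to 1 at that literal and choose $U$ by the Chinese remainder theorem.

The total depth is at most $\tau+6+\lceil\log(L+1)\rceil$. ∎

*Proof of Theorem 3.* Suppose $S$ has an affine formulation with $a=2$ and primal treedepth $d$. Lemma 10 with $k=1$ gives $\mathrm{depth}_w(S)\le d$ for $w=2^{2^d}$. So the minimum in the theorem is at most $2d$.

Conversely, let $\mathrm{depth}_w(S)=\tau\ge1$, and fix a recursive representation witnessing this. List every union with repetitions so that it has exactly $2^w$ members. Take a forest with $n$ roots and $\tau$ levels in which each non-leaf has $n$ children. Give each node $w$ Boolean variables.

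An assignment to these variables selects a point of $S$ as follows. The at most $n$ factors of $S$ are handed to the roots. A node that receives a factor uses its bits to select a member of that union. Unless the node is a leaf, it hands the factors of this member to its children. Nodes that receive nothing are idle. At the leaves, the selected members are single points on disjoint sets of coordinates. Together they form a point of $S$, and every point of $S$ arises in this way.

The point selected at a leaf $t$ depends only on the assignment $\sigma$ to the $\tau w$ bits on its root path. Pad this point with zeros to get $e_{t,\sigma}\in\{0,1\}^n$, and put $e_{t,\sigma}=0$ if $t$ is idle. Add a Boolean variable $y_{t,\sigma}$, in its own bag below $t$, constrained to indicate that these bits equal $\sigma$. Then $\sum_{t,\sigma}y_{t,\sigma}e_{t,\sigma}$ maps the solutions onto $S$. The system has a $(\tau+1,w)$-decomposition, so Lemma 15 gives primal treedepth $O(\tau+\log\log w)$. ∎

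*Proof of Theorem 4(a).* The lower bound follows from Theorem 3 and Lemma 11. For the upper bound, take a $(\tau,w)$-decomposition of $G$ for the variables $z_v$. Put each $x_{uv}$ in its own bag below the deeper of its ends. Apply Lemma 15 to the constraints $x_{uv}=z_u\oplus z_v$. ∎

*Proof of Theorem 5(a).* The upper bound is Lemma 15 for the single constraint $x\in S$, with $\tau=1$ and $w=n$.

For the lower bound, let $w_j=(2a)^{2^{j-1}}$ and $\Lambda_d=\prod_{j=1}^d(1+w_j)$. Let $Y\subseteq\{0,1\}^n$, $n\ge1$, be a non-empty set whose points all have the same parity, and put $e(Y)=n-\log|Y|\ge1$. We claim that if $Y$ has an affine formulation with $\|A\|_\infty\le a$ and primal treedepth at most $d$, then
$$e(Y)\ge n/\Lambda_d.$$

For $d=0$ the set is a point and the claim holds. Let $d\ge1$. Both sides are additive over Cartesian products, and each factor of $Y$ has constant parity. So by Lemma 6 we may assume that the elimination forest is a tree. By Corollary 9, fixing its root leaves a subset of size at least $2^{-w_d}|Y|$ with a formulation of treedepth at most $d-1$. By induction,
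$$(1+w_d)\,e(Y)\ge e(Y)+w_d\ge n/\Lambda_{d-1},$$
which proves the claim.

The even-weight vectors have $e(Y)=1$. Hence
$$n\le\Lambda_d=\frac{(2a)^{2^d}-1}{2a-1}<(2a)^{2^d}.\qquad∎$$

### 4.2 Dual Treedepth

**Lemma 16 (Coefficient reduction, cf. [19]).** *A program with dual treedepth $d$ and $\|A\|_\infty<2^L$ is a coordinate projection of a program with coefficients of absolute value at most 2 and dual treedepth at most $d+\lceil\log L\rceil$.*

*Proof.* For each variable $x=x^{(0)}$ with a non-zero column, add variables and rows $x^{(j)}=2x^{(j-1)}$ for $1\le j<L$. Replace every term $cx$ in an old row by a signed sum of the $x^{(j)}$, following the binary expansion of $|c|$. The new rows for $x$ form a path of treedepth $\lceil\log L\rceil$. Their only other neighbours are the old rows that contained $x$. Place them below the deepest such row. ∎

**Lemma 17 (Small dual treedepth ⇒ shallow graph).** *Let $G$ and $\Delta$ be as in Theorem 4, and let $d=\mathrm{xtd}_D(\mathrm{Cut}(G))$. Then $\Delta\le5^{2^d}$, and $\mathrm{td}_w(G)\le d+2$ for some $w=O(d2^d)$.*

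*Proof.* Take an optimal formulation. The set $\mathrm{Cut}(G)$ is not a box, so $d\ge1$. By (1), $g_1\le5^{2^d}$. Let $\xi^0$ be a lift of the zero vector, and apply Lemma 7 to the projection onto $z$. For each $W\subseteq V$ we obtain a solution $\xi^W$ in which $z$ is the indicator of $W$, with
$$\|\xi^W-\xi^0\|_1\le|W|\,g_1 .$$
For $W=\{v\}$, at least $\deg(v)+1$ coordinates change. This proves the bound on $\Delta$.

Add a root with an empty bag above an optimal elimination forest of $G_D(A)$, and form the column tree. It has at most $d+2$ levels. For an inner node $t$, consider the edges $uv$ for which $t$ is the lowest common ancestor of the columns $z_u$ and $z_v$. Let $F_t$ be a maximal matching among these edges.

**Step 1: The matchings are small.** A random choice of children shows that some side $J$ at $t$ separates the columns $z_u,z_v$ for $\lambda\ge|F_t|/2$ edges $uv\in F_t$. For each of these edges, select the end $v$ for which $J$ separates $z_v$ from $x_{uv}$. Let $B$ be the set of the $\lambda$ selected ends.

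We claim that the solutions $\xi^W$, $W\subseteq B$, have distinct flows on $J$. Suppose that $W\ne W'$ give equal flows, and splice the two solutions by Lemma 12. Take $v$ in the symmetric difference of $W$ and $W'$, with matching edge $uv$. Since $u\notin B$, both solutions have $z_u=0$ and $x_{uv}=z_v$. The spliced solution takes $x_{uv}$ from one of them and $z_v$ from the other. So it has $z_u=0$ and $x_{uv}\ne z_v$, which is impossible.

At most $d$ entries of the flow vary, and $\|A\|_\infty\le2$. Therefore $2^\lambda\le(4\lambda g_1+1)^d$, which gives $|F_t|\le2\lambda=O(d2^d)$.

**Step 2: The decomposition.** Put each vertex $v$ into the highest node $t$ whose matching covers $v$. If there is none, put $v$ into the leaf $z_v$. All bags have size $O(d2^d)$, and each $v$ lies on the root path of the column $z_v$.

Let $uv$ be an edge, and let $t$ be the lowest common ancestor of $z_u$ and $z_v$. By maximality, $F_t$ covers one end, say $u$. Then $u$ is placed at $t$ or above it. So both $u$ and $v$ lie on the root path of $z_v$. ∎

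*Proof of Theorem 4(b).* By Lemma 17, the expression in the theorem is $O(\mathrm{xtd}_D(\mathrm{Cut}(G)))$.

Conversely, take a $(\tau,w)$-decomposition of $G$. All variables below are binary. For each edge $e=uv$, introduce copies $z_{u,e},z_{v,e}$, a variable $y_e$, and the row
$$z_{u,e}+z_{v,e}-x_e-2y_e=0.$$
Put $\rho_v=\sum_{e\ni v}z_{v,e}-\deg(v)z_v$. Then $|\rho_v|\le\Delta$, and $\rho_v=0$ exactly when all copies of $z_v$ equal $z_v$. For each bag $\{v_0,v_1,\dots\}$, add the single row
$$\sum_i(\Delta+1)^i\rho_{v_i}=0.$$
Repeated reduction modulo $\Delta+1$ shows that this row forces every $\rho_{v_i}$ to vanish.

Arrange the bag rows as in the decomposition, and place each edge row below the deeper of its two bag rows. The dual treedepth is at most $\tau+1$, and all coefficients are smaller than $(\Delta+1)^w$ in absolute value. Lemma 16 now gives dual treedepth at most $\tau+\log w+\log\log\Delta+O(1)$. ∎

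A path on $p$ vertices has $\mathrm{td}_w=\lceil\log(p+1)/\log(w+1)\rceil$. The two minima in Theorem 4 are then $\Theta(\log\log p)$ and $\Theta(\sqrt{\log p})$. A star has $\mathrm{td}_2\le2$, so only the degree term in part (b) grows. This gives the corresponding rows of Table 1.

*Proof of Theorem 5(b).* Introduce a binary variable $\lambda_y$ for each $y\in S$. For binary $x$, the two rows
$$\sum_{y\in S}\lambda_y=1,\qquad\sum_{i=1}^n2^{i-1}x_i=\sum_{y\in S}\Big(\sum_{i=1}^n2^{i-1}y_i\Big)\lambda_y$$
describe $S$. Apply Lemma 16 with $L=n$.

For the lower bound, let $G$ range over a family of cubic expanders. Their treewidth, and hence their treedepth, is linear in the number of vertices [12]. The set $\mathrm{Cut}(G)$ has $n=\frac52|V|$ coordinates. With $d$ and $w$ as in Lemma 17,
$$\Omega(n)\le\mathrm{td}_1(G)\le w\cdot\mathrm{td}_w(G)=O(d^22^d).$$
Thus $d\ge\log n-2\log\log n-O(1)$. ∎

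The same inequality $w\cdot\mathrm{td}_w(G)=\Omega(n)$, inserted into Theorem 4(a), gives the primal entry for expanders in Table 1.

## 5 Outlook

Three questions remain open. First, Theorem 3 covers all 0/1 sets, whereas our dual characterization covers only the cuts of graphs. Is there a combinatorial measure that determines $\mathrm{xtd}_D$ for every 0/1 set? Second, we require $\pi(X)=S$. Do the hierarchies persist for polynomial-size formulations if $\pi$ may be fractional and only the convex hulls must agree? Third, can the exponent $1/3$ in Theorem 2 be raised to $1-o(1)$, as it can for coordinate projections?
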